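\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Direct Proof of the Error Bound for\\ Ergodic Network Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iafrate and Iacus bounded the error of the quasi-likelihood estimator of a Network Stochastic Differential Equation (N-SDE) in terms of the size of the graph and the observation time. Their proof rests on Yoshida's polynomial-type large deviation inequality. We give a self-contained proof, with the same constant, that does not use this theory. It has two parts: \textit{i) a uniform law of large numbers}, derived from one martingale estimate, and \textit{ii) a deterministic argument} on a fixed ball around the true parameter, which treats drift and volatility together. Regularity of the contrast is needed only at the true parameter and at the estimator. The probability that the bound fails decays faster than every power of the observation time.
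\end{abstract}

\section{Introduction}

A graph is a natural way to limit the number of parameters in a large system of time series. This idea underlies the network autoregression of \cite{nar} and, in continuous time, the graph Ornstein--Uhlenbeck process of \cite{grou}. Iafrate and Iacus \cite{II} extended it to nonlinear diffusions on a directed graph $G_d$. Their main estimation result \cite[Theorem 2]{II} says that, with high probability,
\[
|\hat\theta_n-\theta_0|^2\le \frac{4\xi_n^2}{\mu^2}K\epsilon .
\]
Here $K$ bounds the number of parameters per vertex or edge, $\epsilon$ bounds the ratio of graph size to observation time, and $\xi_n$ and $\mu$ control the score and the Hessian of the contrast.

The proof in \cite{II} is brief because it begins by quoting the tail estimate
\begin{equation}\label{eq:pld}
P\big(|\Gamma_n^{-1}(\hat\theta_n-\theta_0)|>r\big)\le C_L/r^L,
\end{equation}
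where $\Gamma_n$ is the matrix of convergence rates. This estimate contains nearly all the difficulty. It follows from the large deviation inequality of Yoshida \cite{Y11} for the rescaled likelihood ratio field. The streamlined account \cite{Y21} simplifies the hypotheses, but still deduces the inequality from \cite{Y11}, and it has to be applied once for each of the two rates.

There are earlier ways around this inequality, developed to prove convergence of moments. Negri and Nishiyama \cite{NN} expand the score and handle both rates together, assuming that the limiting Hessian is nonsingular on the whole parameter space. The closest work is that of Nguyen \cite[Theorem 5 and its proof]{Ng}, who controls tail events directly on a compact parameter set and notes that the argument extends to the Euler contrast. That result assumes infinitely differentiable coefficients, a convex parameter set and a rate of convergence for ergodic averages, which is verified there only for stationary Ornstein--Uhlenbeck processes. Neither result applies under the hypotheses of \cite{II} alone.

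Like \cite{Ng}, we use compactness in place of large deviations. The overall plan, consistency followed by an expansion of the score, is the classical one of Wald and Cram\'er. The two normalizations of the contrast are those used by Kessler \cite{K}. Conditioning on the distant past is the mixingale idea of McLeish \cite{M}, and uniformity comes from Kolmogorov's chaining argument.

\paragraph{Obstacles and main contributions.}
\begin{enumerate}
\item[(i)] \textit{Localization at the exact rate.} Estimate \eqref{eq:pld} requires control of the contrast at every scale, a quadratic identifiability bound and moments of the score.

\textit{Our contribution: one fixed ball.} The error bound uses none of these. Two comparisons of values of the contrast put both components of $\hat\theta_n$ in a fixed ball, and one integration along a segment gives the bound.

\item[(ii)] \textit{Quantitative ergodic theory.} The arguments above use a rate at which empirical averages approach their invariant means.

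\textit{Our contribution: one martingale estimate.} We need only a fixed accuracy, so the bias may vanish arbitrarily slowly. All fluctuations, whether due to the Brownian increments or to the state, are bounded by the single inequality \eqref{eq:lag}.
\end{enumerate}

Section~\ref{sec:model} fixes the setting and Section~\ref{sec:known} states the error bound. Section~\ref{sec:lasso} records a consequence for graph recovery, and Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Network SDEs}\label{sec:model}

\paragraph{Model.}
Let $G_d$ be a directed graph with vertices $1,\dots,d$, edge set $E_d$ and neighborhoods $N_i$, and put $|G_d|=d+|E_d|$. Given an $(\mathcal F_t)$-Brownian motion $W$, consider
\[
\de X^i_t=\Big(b_{ii}(X^i_t,\beta)+\sum_{j\in N_i}b_{ij}(X^i_t,X^j_t;\beta)\Big)\de t+\sigma_i(X^i_t,\alpha)\de W^i_t,\qquad i=1,\dots,d.
\]
Write $b(x,\beta)$ for the drift vector, $\sigma=\mathrm{diag}(\sigma_i)$ and $\Sigma=\sigma\sigma^\top$. The parameter $\theta=(\alpha,\beta)$ ranges over a compact set $\Theta=\Theta^\alpha\times\Theta^\beta\subset\mathbb R^{\pi_d}$, and the true value $\theta_0$ is an interior point. We observe $X$ at the times $t_k=k\Delta_n$, $0\le k\le n$, where
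\[
T:=n\Delta_n\to\infty,\qquad n\Delta_n^2\to0.
\]
As in \cite[Section 3]{II}, $d$ is arbitrary but fixed. Constants may depend on the model and on the sequence $(\Delta_n)$.

\paragraph{Assumptions.}
The setting is that of \cite{II}. The process is ergodic with invariant law $\rho$: for bounded measurable $g$, $T^{-1}\int_0^Tg(X_t)\de t\to\int g\de\rho$ in probability. Moreover:
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $\theta$.
\item $b\in C_\uparrow^{0,4}$ and $\sigma\in C_\uparrow^{2,4}$. Here $C_\uparrow^{l,m}$ means that the derivatives of order at most $l$ in $x$ and $m$ in $\theta$ are continuous and grow polynomially in $x$, uniformly in $\theta$.
\item $\Sigma(x,\alpha)\succeq\tau^{-1}I$ for some $\tau>0$ and all $x,\alpha$.
\item For some $a>0$ and all $t\ge0$, $s>0$, we have $|P(A\cap B)-P(A)P(B)|\le e^{-as}/a$ whenever $A\in\sigma\{X_v:v\le t\}$ and $B\in\sigma\{X_v:v\ge t+s\}$.
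\item $\sup_t\E|X_t|^p<\infty$ for every $p>0$.
\item $\Sigma(\cdot,\alpha)=\Sigma(\cdot,\alpha_0)$ $\rho$-a.e.\ only if $\alpha=\alpha_0$, and $b(\cdot,\beta)=b(\cdot,\beta_0)$ $\rho$-a.e.\ only if $\beta=\beta_0$.
\end{enumerate}

\paragraph{Discussion of the assumptions.}
Smoothness on the compact set $\Theta$ has its usual meaning, namely smoothness on a neighborhood. For convex $\Theta$, smoothness up to the boundary is enough. We have corrected two misprints in \cite{II}, which has $n\Delta_n\to0$ and interchanges $\alpha$ and $\beta$ in (A6). The further condition $n\Delta_n\ge n^{\epsilon_0}$ imposed there will not be needed.

\section{Inference under Known Graph Structure}\label{sec:known}

The scaling conditions on the graph are:
\begin{enumerate}[label=(\textbf{G\arabic*})]
\item $\pi_d\le K|G_d|$.
\item For every $\epsilon>0$, $|G_d|/(n\Delta_n)\le\epsilon$ for all large $n$.
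\end{enumerate}
Put $Y_k=X_{t_{k-1}}$. The estimator $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ is any measurable minimizer over $\Theta$ of the quasi-likelihood contrast\footnote{The display defining $\ell_n$ in \cite{II} omits the factor $\Delta_n$ before $b$ and the factor $1/2$ before $\log\det$. We restore both, in agreement with \cite[Section 3.1]{II} and with the results of \cite{Y11} invoked there.}
\[
\ell_n(\theta)=\frac12\sum_{k=1}^n\Big\{\frac1{\Delta_n}\big\langle\Sigma^{-1}(Y_k,\alpha),\big(X_{t_k}-Y_k-\Delta_nb(Y_k,\beta)\big)^{\otimes2}\big\rangle+\log\det\Sigma(Y_k,\alpha)\Big\}.
\]
Let $\Gamma_n$ be diagonal, with entries $n^{-1/2}$ for $\alpha$ and $T^{-1/2}$ for $\beta$. The scaled score and Hessian are
\[
S_n(\theta)=\Gamma_n\partial_\theta\ell_n(\theta),\qquad H_n(\theta)=\Gamma_n\partial^2_\theta\ell_n(\theta)\Gamma_n.
\]
The regularity condition of \cite{II} provides the following.
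\begin{enumerate}
\item[$\mathbf C(r)$] There are $\mu>0$ and random variables $\xi_n$ with $\sup_n\E\xi_n^2<\infty$ such that, almost surely, for all $n$ and $\theta\in\Theta$,
\begin{enumerate}[label=(\roman*)]
\item $\max_j|S_{n,j}(\theta)|\le\xi_n$ if $|\theta-\theta_0|\le r$;
\item $H_n(\theta)\succeq\mu I$ if $|\theta-\hat\theta_n|\le r$.
\end{enumerate}
\end{enumerate}
Its weakest case, $\mathbf C(0)$, concerns only $S_n(\theta_0)$ and $H_n(\hat\theta_n)$. The next statement contains \cite[Theorem 2]{II}.

\begin{theorem}\label{thm:main}
Let $r>0$. Assume (A1)--(A6), (G1)--(G2) and $\mathbf C(r/n\Delta_n)$, or merely $\mathbf C(0)$. For every $\epsilon>0$ there is $n_0$ such that, for $n>n_0$ and every $L>0$,
\begin{equation}\label{eq:main}
|\hat\theta_n-\theta_0|^2\le\frac{4\xi_n^2}{\mu^2}K\epsilon
\end{equation}
with probability at least $1-C_L/r^L$. The constant $C_L$ does not depend on $n$, $r$ or $\epsilon$. If $\Theta$ is convex and $\mathbf C(r/n\Delta_n)$(ii) holds, then $n_0$ can also be chosen independently of $r$.
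\end{theorem}

We deduce this from a bound of the error by the score. Let $\kappa$ be the smallest eigenvalue of the Fisher information
\[
\mathcal I=\int\mathrm{diag}\Big(\frac12\sum_{i=1}^d(\partial_\alpha\log\sigma_i^2)^{\otimes2},\ (\partial_\beta b)^\top\Sigma^{-1}\partial_\beta b\Big)(x,\theta_0)\,\rho(\mathrm dx).
\]

\begin{theorem}\label{thm:score}
Assume (A1)--(A6).
\begin{enumerate}[label=(\alph*)]
\item If $\mathbf C(0)$(ii) holds, then $\kappa\ge\mu$.
\item If $\kappa>0$, then for every $L>0$ there is $C_L$ such that, for all $n$,
\[
P\Big(|\Gamma_n^{-1}(\hat\theta_n-\theta_0)|\le\frac2\kappa|S_n(\theta_0)|\Big)\ge1-\frac{C_L}{T^L}.
\]
\item $\sup_n\E|S_n(\theta_0)|^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) is not needed for Theorem~\ref{thm:main}. It shows that $\mathbf C(0)$(i) always holds, with $\xi_n=\max_j|S_{n,j}(\theta_0)|$. By (b), the bound \eqref{eq:main} with $\mu=\kappa$ is then available whenever $\mathcal I$ is nonsingular, with no almost sure condition on the Hessian.
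\end{remark}

\begin{remark}
Reducing the radius to zero matters for two reasons. First, \eqref{eq:pld} locates $\hat\theta_n$ within $r/\sqrt T$ of $\theta_0$, whereas \cite{II} assumes regularity at radius $r/T$. Theorem~\ref{thm:main} covers either radius. Second, when there is a volatility parameter, both radii are too large for the moment condition on $\xi_n$. Indeed, by \eqref{eq:ball} below, moving $\alpha_1$ by $r/T$ changes $S_{n,1}$ by at least $\mu r/(2\sqrt{n\Delta_n^2})\to\infty$, with probability tending to one. This conflict disappears at radius zero, and our proof never uses the moment condition.
\end{remark}

\section{Adaptive Lasso estimation of the graph structure}\label{sec:lasso}

When the graph is unknown, \cite{II} writes the interactions as $w_{ij}b'_{ij}$ for all $i\ne j$, so that the edges are the pairs with $w_{0,ij}\neq0$. We count the weights $w$ among the coordinates of $\beta$ and let $\hat\theta_n$ be the quasi-likelihood estimator in this enlarged model. The adaptive Lasso estimator $\theta_n^*$ minimizes over $\Theta$
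\[
\tfrac12(\theta-\hat\theta_n)^\top Q_n(\theta-\hat\theta_n)+\lambda_n\sum_j\gamma_{n,j}|\theta_j|,
\]
where $Q_n$ is symmetric and $\lambda_n,\gamma_{n,j}\ge0$. Its nonzero weights define a graph $\hat G_n$. Put $p_{n,j}=\lambda_n\gamma_{n,j}(\Gamma_n)_{jj}$.

\begin{corollary}\label{cor:lasso}
Suppose that the enlarged model satisfies (A1)--(A6) and $\kappa>0$, and that $\Gamma_nQ_n\Gamma_n$ converges in probability to a positive definite matrix. If $p_{n,j}=O_p(1)$ whenever $\theta_{0,j}\ne0$, then $\Gamma_n^{-1}(\theta^*_n-\theta_0)=O_p(1)$. If also $p_{n,j}\to\infty$ in probability for every coordinate corresponding to an absent edge, then $P(\hat G_n=G_d)\to1$.
\end{corollary}

\begin{remark}
These are the conclusions of \cite[Theorems 4 and 5]{II}. The penalization argument is the standard one \cite{Z,WL,II}; the only change is that Theorem~\ref{thm:score} replaces the quoted central limit theorem for $\hat\theta_n$. Our divergence condition includes the factor $\lambda_n$, which condition (L3) of \cite{II} omits but the proof there uses.
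\end{remark}

\section{Conclusions}\label{sec:concl}

The N-SDE error bound compares the estimation error with the score, so it can be proved without first knowing the rate of the estimator. It suffices to approximate the contrast and its Hessian to a fixed accuracy. As in \cite{II}, the dependence on the graph is explicit in the bound \eqref{eq:main}, but not in the constant $C_L$.

\section{Proofs}\label{sec:proofs}

Write $h=\Delta_n$. We may assume $h\le1\le T$, since finitely many $n$ can be absorbed in the constants. The symbol $\lesssim$ hides constants independent of $n$, $k$ and $\theta$. Besides It\^o calculus we use two classical facts, for $p\ge2$.
\begin{itemize}
\item \emph{Burkholder's inequality} \cite{B}. Martingale differences $d_k$ satisfy $\|\sum d_k\|_p^2\le c_p\sum\|d_k\|_p^2$. Likewise, $\|\int\phi\de W\|_p^2\le c_p\int\|\phi_s\|_p^2\de s$.
\item \emph{The mixing inequality} \cite[Lemma 2.1]{M}. If $|P(A\cap B)-P(A)P(B)|\le\nu$ for all $A\in\mathcal G$ and $B\in\sigma(\zeta)$, then $\|\E[\zeta|\mathcal G]-\E\zeta\|_p\le6\nu^{1/(2p)}\|\zeta\|_{2p}$.
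\end{itemize}

\paragraph{Splitting the contrast.}
Define
\[
U_n(\alpha)=\frac{\ell_n(\alpha,\beta_0)-\ell_n(\theta_0)}n,\qquad V_n(\theta)=\frac{\ell_n(\alpha,\beta)-\ell_n(\alpha,\beta_0)}T,
\]
so that $\ell_n(\theta)-\ell_n(\theta_0)=nU_n(\alpha)+TV_n(\theta)$. Put $\Sigma_0=\Sigma(\cdot,\alpha_0)$, $D=b(\cdot,\beta)-b(\cdot,\beta_0)$ and $e_k=X_{t_k}-Y_k-hb(Y_k,\beta_0)$. Expanding the square gives
\begin{equation}\label{eq:split}
\begin{aligned}
U_n&=\frac1n\sum_{k=1}^n\Big\{u+\frac12\langle\Sigma^{-1}-\Sigma_0^{-1},\eta_k^U\rangle\Big\},&\qquad \eta^U_k&=\frac{e_ke_k^\top}h-\Sigma_0(Y_k),\\
V_n&=\frac1n\sum_{k=1}^n\big\{v-D^\top\Sigma^{-1}\eta_k^V\big\},& \eta^V_k&=\frac{e_k}h.
\end{aligned}
\end{equation}
Here the functions in the $k$th summand are evaluated at $x=Y_k$, and
\[
u=\frac12\sum_{i=1}^d(q_i-1-\log q_i),\quad q_i=\frac{\sigma_i^2(x_i,\alpha_0)}{\sigma_i^2(x_i,\alpha)},\qquad v=\frac12D^\top\Sigma^{-1}D.
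\]
Let $\mathcal P$ be the algebra of continuous functions $f$ on $\mathbb R^d\times\Theta$ such that, for some $C$,
\[
|f(x,\theta)|\le C(1+|x|)^C,\qquad|f(x,\theta)-f(x,\theta')|\le C(1+|x|)^C|\theta-\theta'|.
\]
By (A2) and (A3), it contains $u$, $v$, the entries of $D$ and $\Sigma^{-1}$, and their $\theta$-derivatives of order at most two. Ergodicity and (A5) imply that $\rho$ has all moments. Hence $\bar f(\theta)=\int f(x,\theta)\rho(\mathrm dx)$ is finite and Lipschitz for $f\in\mathcal P$.

\begin{lemma}\label{lem:lln}
Let $Z_n$ be the maximum of $|\partial U_n-\overline{\partial u}|$ and $|\partial V_n-\overline{\partial v}|$ over $\Theta$ and over all partial derivatives $\partial$ in $\theta$ of order $0$, $1$ or $2$. Then $P(Z_n>\delta)=O(T^{-L})$ for all $\delta,L>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, each of these differences is a finite sum of fields of the forms
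\begin{gather*}
F_1(\theta)=\frac1n\sum_kf(Y_k,\theta)\eta_k,\qquad F_2(\theta)=\frac1n\sum_k\{f(Y_k,\theta)-\E f(Y_k,\theta)\},\\
F_3(\theta)=\frac1n\sum_k\E f(Y_k,\theta)-\bar f(\theta),
\end{gather*}
where $f\in\mathcal P$ and $\eta_k$ is an entry of $\eta^U_k$ or $\eta^V_k$.

Let $\mathcal G_k=\sigma\{X_s:s\le t_k\}$, with $\mathcal G_k$ trivial for $k<0$. For $\mathcal G_k$-measurable variables $\zeta_k$, any integer $m\ge1$ and any $p\ge2$,
\begin{equation}\label{eq:lag}
\Big\|\frac1n\sum_{k=1}^n\zeta_k\Big\|_p\lesssim\sqrt{\frac mn}\,\max_k\|\zeta_k\|_p+\max_k\big\|\E[\zeta_k|\mathcal G_{k-m}]\big\|_p,
\end{equation}
with a constant depending only on $p$. Indeed, the variables $\zeta_k-\E[\zeta_k|\mathcal G_{k-m}]$ are martingale differences along each residue class modulo $m$. Apply Burkholder's inequality to each class, and note that the square roots of the class sizes sum to at most $\sqrt{mn}$.

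\smallskip\noindent\textit{Step 1: $F_1$.}
In this step, $O(\cdot)$ refers to every $L^p$ norm, uniformly in $k$, and integrals run over $[t_{k-1},t_k]$. On this interval $X_s-Y_k=O(h^{1/2})$, by (A1), (A5) and Burkholder's inequality. Since $b$ is Lipschitz,
\[
e_k=\int\sigma(X_s,\alpha_0)\de W_s+O(h^{3/2}),
\]
and the stochastic integral is $O(h^{1/2})$. Thus $\E[e_k|\mathcal G_{k-1}]=O(h^{3/2})$. The It\^o isometry, followed by It\^o's formula for $\Sigma_0$, gives
\[
\E[e_ke_k^\top|\mathcal G_{k-1}]=\int\E[\Sigma_0(X_s)|\mathcal G_{k-1}]\de s+O(h^2)=h\Sigma_0(Y_k)+O(h^2).
\]
So $\eta_k^U=O(1)$ has conditional mean $O(h)$, and $\eta_k^V=O(h^{-1/2})$ has conditional mean $O(h^{1/2})$. The factor $f(Y_k,\theta)$ is $O(1)$ and $\mathcal G_{k-1}$-measurable. Taking $m=1$ in \eqref{eq:lag} and using $nh^2\lesssim1$, we get
\begin{equation}\label{eq:noise}
\|F_1(\theta)\|_p\lesssim n^{-1/2}\ \text{ for }\eta^U,\qquad\|F_1(\theta)\|_p\lesssim T^{-1/2}\ \text{ for }\eta^V.
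\end{equation}

\smallskip\noindent\textit{Step 2: $F_2$.}
Take $m=1+\lceil\sqrt T/h\rceil$ in \eqref{eq:lag}. Then $m/n\lesssim T^{-1/2}$ and $t_{k-1}-t_{k-m}\ge\sqrt T$. By (A4) and the mixing inequality,
\[
\|F_2(\theta)\|_p\lesssim T^{-1/4}+e^{-a\sqrt T/(2p)}\lesssim T^{-1/4}.
\]

\smallskip\noindent\textit{Step 3: uniformity.}
These estimates use only the growth bound on $f$, so they also apply to $(f(\cdot,\theta)-f(\cdot,\theta'))/|\theta-\theta'|$. For $F=F_1$ or $F_2$ we therefore have
\[
\|F(\theta)\|_p\lesssim T^{-1/4},\qquad\|F(\theta)-F(\theta')\|_p\lesssim T^{-1/4}|\theta-\theta'|.
\]
For $j\ge0$ choose a $2^{-j}$-net of $\Theta$ with $O(2^{j\pi_d})$ points, and for $j\geq1$ link each point to a nearest point of the previous net. Since $F$ is continuous, telescoping along the links gives, for $p>\pi_d$,
\[
\big\|\sup_\Theta|F|\big\|_p\lesssim T^{-1/4}\sum_{j\ge0}2^{j\pi_d/p}2^{-j}\lesssim T^{-1/4}.
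\]
By Markov's inequality, $\sup_\Theta|F|$ exceeds any fixed positive level with probability $O(T^{-p/4})$, and $p$ is arbitrarily large.

\smallskip\noindent\textit{Step 4: $F_3$.}
It remains to see that the deterministic term $F_3$ tends to zero uniformly. Let $\rho_n$ be the average of the laws of $Y_1,\dots,Y_n$. For bounded Lipschitz $g$, ergodicity gives
\[
\int g\de\rho_n=\E\,\frac1T\int_0^Tg(X_t)\de t+O(h^{1/2})\longrightarrow\int g\de\rho.
\]
Thus $\rho_n\to\rho$ weakly, with bounded moments of every order by (A5). It follows that $F_3(\theta)\to0$ for each $\theta$. The convergence is uniform because $\Theta$ is compact and the Lipschitz constant of $F_3$ is bounded in $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
The matrix $\mathcal I(\theta)=\mathrm{diag}\big(\overline{\partial_\alpha^2u},\overline{\partial^2_\beta v}\big)$ is continuous in $\theta$ and equals $\mathcal I$ at $\theta_0$. Fix $c>0$ and an open ball $B\subset\Theta$, centered at $\theta_0$, on which $\|\mathcal I(\theta)-\mathcal I\|\le c/2$ in operator norm. We claim that, for some fixed $\delta\in(0,1]$ and all large $n$,
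\begin{equation}\label{eq:ball}
Z_n\le\delta\quad\Longrightarrow\quad\hat\theta_n\in B\ \text{ and }\ \sup_{\theta\in B}\|H_n(\theta)-\mathcal I\|\le c.
\end{equation}

The functions $\bar u$ and $\bar v$ are continuous and nonnegative, and by (A6) their sum vanishes only at $\theta_0$. So $\bar u+\bar v>3\delta$ on the compact set $\Theta\setminus B$ if $\delta$ is small. Comparing $\ell_n(\hat\theta_n)$ with $\ell_n(\hat\alpha_n,\beta_0)$ and with $\ell_n(\theta_0)$ gives
\[
V_n(\hat\theta_n)\le0,\qquad U_n(\hat\alpha_n)\le-hV_n(\hat\theta_n).
\]
If $Z_n\le\delta$, then $V_n\ge-\delta$ everywhere, and these inequalities yield $\bar v(\hat\theta_n)\le\delta$ and $\bar u(\hat\alpha_n)\le2\delta$. Hence $\hat\theta_n\in B$. Moreover,
\[
H_n=\begin{pmatrix}\partial_\alpha^2U_n+h\,\partial_\alpha^2V_n&\sqrt h\,\partial_\alpha\partial_\beta V_n\\ \sqrt h\,\partial_\beta\partial_\alpha V_n&\partial_\beta^2V_n\end{pmatrix}.
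\]
On $\{Z_n\le\delta\}$ the second derivatives of $V_n$ are bounded, so $\|H_n(\theta)-\mathcal I(\theta)\|\le C(\delta+\sqrt h)$ with $C$ independent of $\delta$, $n$ and $\theta$. This is at most $c/2$ for small $\delta$ and large $n$, which proves \eqref{eq:ball}.

(a) By Lemma~\ref{lem:lln}, $\{Z_n\le\delta\}$ has positive probability for large $n$. As $H_n(\hat\theta_n)\succeq\mu I$ almost surely, \eqref{eq:ball} gives $\kappa\ge\mu-c$. Now let $c\to0$.

(b) Take $c=\kappa/2$ and suppose that $Z_n\le\delta$. Then $H_n\succeq(\kappa/2)I$ on the segment from $\theta_0$ to $\hat\theta_n$. Put $z=\Gamma_n^{-1}(\hat\theta_n-\theta_0)$. The function $\varphi(s)=\ell_n(\theta_0+s\Gamma_nz)$ attains its minimum over $[0,1]$ at $s=1$. Therefore
\begin{equation}\label{eq:segment}
0\ge\varphi'(1)=\varphi'(0)+\int_0^1\varphi''(s)\de s\ge-|S_n(\theta_0)|\,|z|+\frac\kappa2|z|^2,
\end{equation}
so $|z|\le2|S_n(\theta_0)|/\kappa$. Lemma~\ref{lem:lln} gives the stated probability.

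(c) For each $x$, the functions $u$ and $v$ are minimal at $\theta_0$, so their gradients vanish there. Also $V_n(\alpha,\beta_0)=0$ for all $\alpha$. Hence $S_n(\theta_0)=(\sqrt n\,\partial_\alpha U_n(\alpha_0),\sqrt T\,\partial_\beta V_n(\theta_0))$, and both derivatives are sums of terms of the form $F_1$. Apply \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n$ so large that $h\le1$ and $|G_d|/T\le\epsilon$. By Theorem~\ref{thm:score}(a), (b) and $\mathbf C(0)$(i), with probability at least $1-C_L/T^L$,
\[
|\hat\theta_n-\theta_0|^2\le\frac{|\Gamma_n^{-1}(\hat\theta_n-\theta_0)|^2}T\le\frac{4\xi_n^2}{\mu^2}\,\frac{\pi_d}T\le\frac{4\xi_n^2}{\mu^2}K\epsilon.
\]
The first assertion follows once $T\ge r$.

For the last assertion, let $\Theta$ be convex with diameter $R$. If $r\le RT$, then $C_L/T^L\le C_LR^L/r^L$. If $r>RT$, then $\mathbf C(r/T)$(ii) gives $H_n\succeq\mu I$ on all of $\Theta$. In that case \eqref{eq:segment} holds almost surely with $\mu$ in place of $\kappa$, and so does \eqref{eq:main}. Neither case requires $T\ge r$.
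\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasso}]
Put $\mathcal Q=\Gamma_nQ_n\Gamma_n$, $z=\Gamma_n^{-1}(\hat\theta_n-\theta_0)$ and $y=\Gamma_n^{-1}(\theta^*_n-\theta_0)$. By Theorem~\ref{thm:score}(b) and (c), $z=O_p(1)$. Comparing the penalized objective at $\theta_n^*$ and at $\theta_0$ gives
\[
\tfrac12y^\top\mathcal Qy\le\Big(|\mathcal Qz|+\sum_{j:\,\theta_{0,j}\ne0}p_{n,j}\Big)|y|,
\]
so $y=O_p(1)$. With probability tending to one, $\theta^*_n$ is therefore interior to $\Theta$ and retains every true edge. At an interior minimizer, each nonzero coordinate $j$ satisfies $p_{n,j}=|(\mathcal Q(y-z))_j|$. The right side is $O_p(1)$, while the left side diverges for an absent edge. So each of the finitely many absent edges is selected with probability tending to zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{B} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1 (1973), 19--42.
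\bibitem{grou} V. Courgeau and A.~E.~D. Veraart. Likelihood theory for the graph Ornstein--Uhlenbeck process. arXiv:2005.12720, 2020.
\bibitem{II} F. Iafrate and S.~M. Iacus. Ergodic network stochastic differential equations. arXiv:2412.17779, 2024.
\bibitem{K} M. Kessler. Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24 (1997), 211--229.
\bibitem{M} D.~L. McLeish. A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3 (1975), 829--839.
\bibitem{NN} I. Negri and Y. Nishiyama. Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961, 2012.
\bibitem{Ng} D. Nguyen. Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675, 2026.
\bibitem{WL} H. Wang and C. Leng. Unified LASSO estimation by least squares approximation. \emph{J. Amer. Statist. Assoc.} 102 (2007), 1039--1048.
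\bibitem{Y11} N. Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63 (2011), 431--479.
\bibitem{Y21} N. Yoshida. Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460, 2021.
\bibitem{nar} X. Zhu, R. Pan, G. Li, Y. Liu and H. Wang. Network vector autoregression. \emph{Ann. Statist.} 45 (2017), 1096--1123.
\bibitem{Z} H. Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101 (2006), 1418--1429.
\end{thebibliography}

\end{document}
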